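\documentclass[3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ba}{\bar{\alpha}}
\newcommand{\ha}{\hat{\alpha}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Spatial Fluid Limit for Stochastic Mobile Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study networks whose nodes interact locally, at density-dependent and locally Lipschitz rates, and perform diffusively scaled random walks on a lattice in the unit square with absorbing boundary. Tschaikowski and Tribastone proved that, as first the population and then the lattice resolution tend to infinity, the node densities converge in probability to the solution of a reaction-diffusion system. The convergence is uniform in space and on any compact time interval on which that solution is sufficiently smooth. We derive their theorem from one drift inequality for the squared distance to a widening box around the solution, and one application of Dynkin's formula. The proof asks only for a classical solution. For reflective boundaries and a classical solution, the same argument gives uniform convergence without their restriction to linear reactions.
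\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:introduction}

The subject of this paper is the passage from a Markov model of a large mobile network to a system of partial differential equations (PDEs). In the model, each node has one of $L$ local states and occupies one region of a square lattice with spacing $1/K$. A region holds of the order of $N$ nodes, which interact with one another and migrate to adjacent regions. The resulting continuous-time Markov chain (CTMC) is usually too large to analyze. Its fluid limit for $N\to\infty$ still consists of about $LK^2$ ordinary differential equations (ODEs).

The main theorem of Tschaikowski and Tribastone~\cite[Theorem~5]{TT} reduces the description to $L$ PDEs of reaction-diffusion type. It assumes an absorbing boundary, density-dependent and locally Lipschitz interaction rates, migration rates proportional to $K^2$, and a sufficiently smooth PDE solution on a time interval $[0,T]$. It concludes that the node densities approach this solution in probability, in the supremum norm, when first $N$ and then $K$ tend to infinity. It also asserts that the ODE solution exists on $[0,T]$. This last assertion is proved in~\cite{TT}, as it is here, for all sufficiently large $K$; we show by an example that it can fail for small $K$.

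The proof in~\cite{TT} compares the CTMC with the ODEs, the ODEs with their Euler scheme, and the Euler scheme with the PDEs. Our purpose is to replace these comparisons by one inequality. We surround the PDE solution by a box, that is, a ball of the supremum norm, and consider the squared Euclidean distance from the state of the network to the box. The drift due to migration never increases this distance. Near the box, the drift due to interactions is outrun by the box itself if it widens at a suitable exponential rate. Only the variance of the jumps is left, and it is of order $K^4/N$.

This proves the theorem under weaker smoothness assumptions and with an explicit bound on the probability. The boundary conditions enter only through a Taylor expansion. Consequently the argument also covers reflective boundaries, which are treated in~\cite[Theorem~7]{TT} for linear reactions and in an averaged norm.

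\paragraph*{Paper outline} Section~\ref{sec:related} discusses earlier proofs and the origin of our tools. Section~\ref{sec:model} sets up the model, and Section~\ref{sec:pde} states the limit theorems. Section~\ref{sec:case} gives the example for small $K$, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the appendix.

\section{Related Work}\label{sec:related}

\paragraph*{Reaction-diffusion limits} Laws of large numbers for lattice models of this type go back to Arnold and Theodosopulu~\cite{AT} and Kotelenez~\cite{Kotelenez}. For one species in one dimension, Blount~\cite{Blount} obtained convergence in the supremum norm whenever $N/\log K\to\infty$. His method has been carried over to gene networks~\cite{DN} and to a nonlinear epidemic model with reflective boundary~\cite{NPY}; see~\cite{DH} for a recent development. These proofs pass through the lattice ODEs and use the discrete heat semigroup, estimates of stochastic convolutions, and Gronwall's lemma. For their models, the results of~\cite{Blount,NPY} allow $N$ to grow much more slowly with $K$ than our bound does. Reichert~\cite{Reichert} follows a variational approach in the $L^2$ setting.

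\paragraph*{Iterated limits} For the iterated limit of~\cite{TT}, the shortest earlier route known to us combines two separate theorems. The first is the fluid limit of Kurtz~\cite{Kurtz}, which has a short proof by a martingale decomposition, Doob's inequality and Gronwall's lemma~\cite{DarlingNorris}. The second is the convergence of the method of lines. It follows from a stability estimate, based on logarithmic norms~\cite{VS} or on variation of constants as in~\cite{NPY}, and another Gronwall argument. Both parts have to be localized when the rates are only locally Lipschitz. Armbruster~\cite{Armbruster} gives an elementary second-moment proof of a version of the first part. It concerns bounded state spaces and twice differentiable drifts, and the supremum over time stands outside the expectation.

\paragraph*{Invariant sets} The devices that we use are classical. Testing an equation against the part of a function that exceeds a given level is Stampacchia's truncation method~\cite{Stampacchia}. Invariant rectangles for reaction-diffusion systems are studied in~\cite{CCS}, and the squared distance to a set serves as a test function in stochastic viability theory~\cite{BPQR}. Error envelopes that widen fast enough to dominate the drift are familiar from the differential equation method in combinatorics~\cite{Bohman,Warnke}. For reflective boundaries we use the standard cell-centered grid~\cite{HV}.

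\paragraph*{Summary} Our contribution is to combine truncation and a widening envelope in a single Lyapunov function for the CTMC, which controls the random error and the discretization error together. We have not seen this argument elsewhere. It uses no fluid limit theorem, semigroup, time discretization, maximal inequality, Gronwall lemma or Lipschitz extension. Beyond calculus and the local existence theory of ODEs, it needs only Dynkin's formula for a finite chain.

\section{Mobile Reaction Networks}\label{sec:model}

We describe the model of~\cite{TT} in vector notation.

\paragraph*{Local Interactions} There are $L$ local states and $J$ interactions. Interaction $j$ changes the population vector $A\in\mathbb{N}_0^L$ of a region by $\nu_j\in\mathbb{Z}^L$. Its rate $F_j(A,\theta)\geq0$ depends on parameters $\theta\in\R^P$ and possibly on $N$, and it vanishes if a population would become negative. We assume that there are continuous functions $f_j,g_j$ on $\R^{L+P}$, independent of $N$, such that
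\begin{align*}
\textbf{(A1):}\quad & \big|N^{-1}F_j(Na,\theta)-f_j(a,\theta)\big|\leq g_j(a,\theta)/N,\\
\textbf{(A2):}\quad & f_j \text{ is locally Lipschitz.}
\end{align*}
The parameters at a point $x=(x_1,x_2)$ of $Q:=[0,1]^2$ are $\beta(x)$, where $\beta:Q\to\R_{\geq0}^P$ is continuous. For $a\in\R^L$ put
\[
\cL(a,x):=\sum_{j=1}^J\nu_j\,f_j(a,\beta(x)).
\]

\paragraph*{Space Model} For $K\geq2$, let $\cR_K:=\{0,1/K,\dots,1\}^2$, and let $\cN(x)$ be the set of points of $\cR_K$ at distance $1/K$ from $x$. Nodes live on a set $S$, which is $\cR_K\setminus\partial Q$ for an \emph{absorbing} boundary and $\cR_K$ for a \emph{reflective} one. A node of type $l$ at $x$ moves to each point of $\cN(x)$ at rate $\mu_l^K$, and it is removed if it leaves $S$. For constants $\mu_l\geq0$, we assume
\[
\textbf{(A3):}\quad \mu_l^K=\mu_lK^2 .
\]

We write $u=(u_l^x)$ for vectors in $\R^{S\times\{1,\dots,L\}}$, with the convention that $u^x=0$ for $x\notin S$. The supremum norm is $\|\cdot\|$, and the Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. The coordinate vectors are $\mathbf{1}_l^x$, and $\mathbf{1}_l^x:=0$ for $x\notin S$.

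\paragraph*{Stochastic Model} Let $X_l^x(t)$ be the number of nodes of type $l$ at $x$, divided by $N$. Initially $X_l^x(0)=\lfloor N\alpha_l^0(x)\rfloor/N$, for a given profile $\alpha^0:Q\to\R_{\geq0}^L$. In state $u$, and for each $x\in S$, the CTMC $X$ jumps by
\begin{equation}\label{eq:jumps}
\begin{aligned}
&N^{-1}(\mathbf{1}_l^y-\mathbf{1}_l^x) &&\text{at rate } \mu_lK^2Nu_l^x, && y\in\cN(x),\ 1\leq l\leq L,\\
&N^{-1}\textstyle\sum_l\nu_{jl}\mathbf{1}_l^x &&\text{at rate } F_j(Nu^x,\beta(x)), && 1\leq j\leq J.
\end{aligned}
\end{equation}
We index all these transitions by $k$ and denote their jumps by $\zeta_k$ and their rates by $q_k(u)$. The drift is $b_N(u):=\sum_kq_k(u)\zeta_k$. Paths are right-continuous. We do not assume that $X$ is non-explosive; an explosion by time $T$ counts as an infinite deviation in the suprema below.

\paragraph*{Spatial ODE System} For $x\in S$ define
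\[
(Du)_l^x:=\mu_lK^2\sum_{y\in\cN(x)}(u_l^y-u_l^x),\qquad \cL(u)^x:=\cL(u^x,x),\qquad b(u):=Du+\cL(u).
\]
The ODE system of the network is
\begin{equation}\label{eq:ode}
a'(t)=b(a(t)),\qquad a^x(0)=\alpha^0(x),\quad x\in S.
\end{equation}
By \textbf{(A2)} it has a unique maximal solution, which can be continued for as long as it stays bounded.

\section{Spatial Reaction-Diffusion Limit}\label{sec:pde}

Fix $T>0$. The limit system is
\begin{equation}\label{eq:pde}
\partial_t\alpha_l=\mu_l(\partial_1^2\alpha_l+\partial_2^2\alpha_l)+\cL_l(\alpha,x),\qquad \alpha_l(\cdot,0)=\alpha_l^0,\qquad 1\leq l\leq L,
\end{equation}
where $\partial_i:=\partial/\partial x_i$. We call a solution \emph{classical} if $\alpha$, $\partial_t\alpha$, $\partial_1^2\alpha$ and $\partial_2^2\alpha$ exist and are continuous on $Q\times[0,T]$, derivatives at the boundary being one-sided. Its restriction to the lattice is denoted by $\ba^x(t):=\alpha(x,t)$, $x\in S$.

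\subsection{Absorbing Boundary Conditions}

\paragraph*{Illustrating Example} To motivate the proof, take one type of node and no interactions, so that~\eqref{eq:pde} is the heat equation. The error $e=X-\ba$ has drift $De+w$, where the discretization error $w$ is small in each coordinate. The function $|e|^2$ is convenient because it is quadratic, but it adds up the contributions of $w$ from about $K^2$ regions. We therefore count only the excess over a level $r(t)$:
\[
z^x:=\operatorname{sgn}(e^x)\,\big(|e^x|-r(t)\big)_+ ,\qquad\text{where } s_+:=\max\{s,0\}.
\]
To first order in the jumps, $\frac12|z|^2$ changes at the mean rate
\[
\langle z,De\rangle+\langle z,w\rangle-r'(t)\sum_x|z^x| .
\]
The first term is nonpositive because diffusion levels out differences. The third outweighs the second as soon as $r'\geq\|w\|$, however many regions there are. When interactions are present, they add at most a constant multiple of $r$ to $\|w\|$ while $\|e\|\leq2r$. An exponential $r$ absorbs this as well.

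\paragraph*{General PDE Limit} This reasoning leads to the following result.

\begin{theorem}[Spatial PDE Limit]\label{thm:main}
Assume \textup{\textbf{(A1)}--\textbf{(A3)}} and an absorbing boundary. Let $\alpha$ be a classical solution of~\eqref{eq:pde} that vanishes on $\partial Q\times[0,T]$. Then there are a constant $C_0$ and, for each $\varepsilon\in(0,1]$, an integer $n_0$ such that the following hold for all $K,N\geq n_0$.
\begin{itemize}
\item[\textup{(i)}] The solution of~\eqref{eq:ode} exists on $[0,T]$ and satisfies $\|a(t)-\ba(t)\|\leq\varepsilon$ there.
\item[\textup{(ii)}] $\displaystyle\mathbb{P}\Big\{\sup_{0\leq t\leq T}\|X(t)-\ba(t)\|>\varepsilon\Big\}\leq\frac{C_0K^4}{N\varepsilon^2}$.
\end{itemize}
In particular, for every $\varepsilon>0$,
\begin{equation}\label{eq:limit}
\lim_{K\to\infty}\ \lim_{N\to\infty}\ \mathbb{P}\Big\{\sup_{0\leq t\leq T}\ \max_{x\in\cR_K,\,1\leq l\leq L}\big|X_l^x(t)-\alpha_l(x,t)\big|>\varepsilon\Big\}=0,
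\end{equation}
the inner limit being zero for all sufficiently large $K$.
\end{theorem}

This contains~\cite[Theorem~5]{TT}. There, the continuous solution $\alpha$ is assumed to be unique and to have continuous derivatives $\partial_t\partial_1^2\alpha$, $\partial_2\partial_1^2\alpha$ and $\partial_1^4\alpha$, and likewise with the coordinates exchanged. Then $\partial_1^2\alpha$ is continuous in $x_1$ and uniformly Lipschitz in $(x_2,t)$, hence jointly continuous. The same holds for $\partial_2^2\alpha$, and $\partial_t\alpha$ is continuous by~\eqref{eq:pde}. Such a solution is therefore classical.

\subsection{Reflective Boundary Conditions}

A reflective boundary corresponds to the Neumann conditions
\begin{equation}\label{eq:nbc}
\partial_i\alpha(x,t)=0\quad\text{whenever } x_i\in\{0,1\},\qquad i=1,2 .
\end{equation}
Here $D\ba$ need not approximate the diffusion term at the boundary regions. The approximation is restored if $\alpha$ is sampled at the centers of $(K+1)^2$ equal cells, and the rest of the argument is unchanged.

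\begin{theorem}[Spatial PDE Limit, Reflective Case]\label{thm:reflective}
Assume \textup{\textbf{(A1)}--\textbf{(A3)}} and a reflective boundary. Let $\alpha$ be a classical solution of~\eqref{eq:pde} that satisfies~\eqref{eq:nbc}. Then all conclusions of Theorem~\ref{thm:main} hold.
\end{theorem}

Since $K^{-2}\sum_{x,l}|u_l^x|\leq4L\|u\|$, this implies the convergence in the averaged norm that is stated for linear systems in~\cite[Theorem~7]{TT}.

\section{Case Study}\label{sec:case}

The following network shows that the existence claim in Theorem~\ref{thm:main}(i) cannot be extended to every $K$, even under the hypotheses of~\cite{TT}. Let $L=J=1$, $P=0$ and $\mu_1=\nu_1=1$, and set
\[
F_1(A)=Nf_1(A/N),\qquad f_1(a)=2\pi^2a+(a-1)_+^2,\qquad \alpha^0(x)=\sin(\pi x_1)\sin(\pi x_2).
\]
Since $\alpha^0\leq1$, the function $\alpha(x,t)=\alpha^0(x)$ is a smooth solution of~\eqref{eq:pde} that vanishes on $\partial Q$, for every $T$. It is the only classical one, because the difference $w$ of two such solutions satisfies $\frac{d}{dt}\int_Qw^2\leq c\int_Qw^2$ for some constant $c$.

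For $K=2$ and an absorbing boundary, $S$ is a single point, and~\eqref{eq:ode} reads $a'=-16a+f_1(a)$ with $a(0)=1$. For $a\geq1$ the right-hand side is at least $2a+(a-1)^2=1+a^2$. Hence $a$ blows up no later than $t=\pi/4$.

\section{Conclusion}\label{sec:conclusion}

Under \textbf{(A1)}--\textbf{(A3)}, and given a classical solution on $[0,T]$, one drift inequality yields the spatial fluid limit for both kinds of boundary, together with the existence of the ODE solution on fine lattices. The bound also permits $K$ and $N$ to tend to infinity together, provided that $N/K^4\to\infty$. It does not reach the logarithmic regime of~\cite{Blount}, which the theorem of~\cite{TT} does not require.

\appendix

\section{Proofs}

We use Dynkin's formula in the following form~\cite[Chapter~4]{EK}. Let $X$ be a CTMC with finitely many states, jumps $\zeta_k$, rates $q_k$ and a deterministic initial state. If $V(t,u)$ is continuously differentiable in $t$ and $\sigma\leq T$ is a stopping time, then
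\[
\mathbb{E}\,V(\sigma,X(\sigma))=V(0,X(0))+\mathbb{E}\int_0^\sigma\mathcal{G}V(t,X(t))\,dt,
\]
where $\mathcal{G}V(t,u):=\partial_tV(t,u)+\sum_kq_k(u)\big(V(t,u+\zeta_k)-V(t,u)\big)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Constants.} Let $m:=1+\max_{l,x,t}|\alpha_l(x,t)|$, the maximum being over $Q\times[0,T]$. By \textbf{(A2)} and compactness, $u\mapsto\cL(u)$ is Lipschitz for $\|\cdot\|$ on $\{\|u\|\leq m\}$, with a constant $\Lambda$ independent of $K$. There is also a constant $C\geq1$, independent of $K$ and $N$, such that every state $u$ with $\|u\|\leq m$ satisfies
\begin{equation}\label{eq:moments}
\|b_N(u)-b(u)\|\leq\frac CN,\qquad \sum_kq_k(u)|\zeta_k|^2\leq\frac{CK^4}{N}.
\end{equation}
The first bound follows from \textbf{(A1)}, since migration contributes exactly $Du$ to the drift. The second holds because~\eqref{eq:jumps} lists $O(K^2)$ transitions, each with rate $O(K^2N)$ and squared jump $O(N^{-2})$.

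By Taylor's theorem, a central second difference quotient equals the second derivative at an intermediate point. As $\alpha$ vanishes on $\partial Q$, this gives $(D\ba)_l^x=\mu_l\big(\partial_1^2\alpha_l(\xi,t)+\partial_2^2\alpha_l(\xi',t)\big)$ with $\xi,\xi'$ within $1/K$ of $x$. Hence, by~\eqref{eq:pde} and uniform continuity,
\begin{equation}\label{eq:residual}
\rho_K:=\sup_{0\leq t\leq T}\|b(\ba(t))-\ba'(t)\|\longrightarrow0\qquad(K\to\infty).
\end{equation}
Given $\varepsilon\in(0,1]$, let $r(t):=\delta\exp((2\Lambda+2)t)$, where $\delta$ is determined by $2r(T)=\varepsilon$. Choose $n_0$ so that $\rho_K\leq\delta$ and $C/N\leq\delta$ for all $K,N\geq n_0$, and fix such $K$ and $N$.

\medskip
\emph{The drift inequality.} For $t\in[0,T]$ and any vector $u$, put
\[
e:=u-\ba(t),\qquad z_l^x:=\operatorname{sgn}(e_l^x)\big(|e_l^x|-r(t)\big)_+,\qquad V(t,u):=|z|^2 .
\]
The function $V$ is continuously differentiable, with gradient $\nabla V=2z$ in $u$. We claim that
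\begin{equation}\label{eq:key}
\partial_tV+\langle\nabla V,v\rangle\leq0\qquad\text{whenever}\quad\|e\|\leq2r(t)\quad\text{and}\quad\|v-b(u)\|\leq\delta .
\end{equation}
Under these conditions $\|u\|\leq m$, and $v-\ba'=De+w$, where
\[
w:=\big(v-b(u)\big)+\big(\cL(u)-\cL(\ba)\big)+\big(b(\ba)-\ba'\big),\qquad \|w\|\leq\delta+2\Lambda r+\delta\leq r' .
\]
Therefore
\begin{align*}
\tfrac12\big(\partial_tV+\langle\nabla V,v\rangle\big)
&=\langle z,De\rangle+\langle z,w\rangle-r'\sum_{x,l}|z_l^x|\\
&\leq\langle z,De\rangle=-\sum_l\mu_lK^2\sum_{\{x,y\}}(z_l^x-z_l^y)(e_l^x-e_l^y),
\end{align*}
where $\{x,y\}$ runs over the edges of $\cR_K$ and $z=e=0$ outside $S$. Each product in the last sum is nonnegative, because $s\mapsto\operatorname{sgn}(s)(|s|-r)_+$ is nondecreasing. This proves~\eqref{eq:key}.

\medskip
\emph{Part \textup{(i)}.} We have $V(0,a(0))=0$. As long as $\|a-\ba\|\leq2r$, inequality~\eqref{eq:key} with $v=b(a)$ shows that $V(t,a(t))$ stays zero, which means that $\|a-\ba\|\leq r$. By continuity, $\|a-\ba\|$ never reaches $2r$. So $a$ stays bounded, exists on $[0,T]$, and satisfies $\|a-\ba\|\leq r\leq\varepsilon$ there.

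\medskip
\emph{Part \textup{(ii)}.} Let $\tau:=\inf\{t\in[0,T]:\|X(t)-\ba(t)\|>2r(t)\}$, with $\inf\emptyset=\infty$. The event in (ii) implies $\tau\leq T$. Freezing $X$ when $\|X\|$ first exceeds $m$ does not alter it up to time $\tau\wedge T$ and leaves finitely many reachable states, so Dynkin's formula applies.

Since $\nabla V=2z$ is $2$-Lipschitz in $u$, we have $V(t,u+\zeta)-V(t,u)\leq\langle\nabla V,\zeta\rangle+|\zeta|^2$. For $t<\tau\wedge T$ and $u=X(t)$, inequalities~\eqref{eq:moments} and~\eqref{eq:key} thus give
\[
\mathcal{G}V\leq\partial_tV+\langle\nabla V,b_N(u)\rangle+\sum_kq_k(u)|\zeta_k|^2\leq\frac{CK^4}{N}.
\]
Initially $V(0,X(0))=0$, because $\|X(0)-\ba(0)\|\leq1/N\leq\delta$. If $\tau\leq T$, right-continuity gives $\|X(\tau)-\ba(\tau)\|\geq2r(\tau)$, whence $V(\tau,X(\tau))\geq r(\tau)^2\geq\delta^2$. Consequently
\[
\delta^2\,\mathbb{P}\{\tau\leq T\}\leq\mathbb{E}\,V\big(\tau\wedge T,X(\tau\wedge T)\big)\leq\frac{CTK^4}{N}.
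\]
This is (ii), with $C_0=4CT\exp((4\Lambda+4)T)$. Finally, \eqref{eq:limit} follows on letting $N\to\infty$, since $X$ and $\alpha$ both vanish on $\cR_K\setminus S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reflective}]
The preceding argument applies, for either choice of $S$, to any continuously differentiable reference path in place of $\ba$ that is bounded by $m-1$, satisfies~\eqref{eq:residual}, and starts within $\delta$ of $a(0)$ and $X(0)$. We take
\[
\ha^x(t):=\alpha(p(x),t),\qquad p(x):=h\,\big(Kx_1+\tfrac12,\ Kx_2+\tfrac12\big),\qquad h:=\frac1{K+1}.
\]
Since $|p(x)-x|\leq h$, we have $\eta_K:=\sup_t\|\ha(t)-\ba(t)\|\to0$.

To verify~\eqref{eq:residual}, extend $\alpha$ by even reflection across each side of $Q$. By~\eqref{eq:nbc}, the extension is twice continuously differentiable along horizontal and vertical lines. The points $p(x)$ form a grid of spacing $h$. If a grid neighbor of $p(x)$ lies outside $Q$, it is the mirror image of $p(x)$ and carries the same value of $\alpha$. Including it in the sum that defines $(D\ha)_l^x$ therefore changes nothing, and Taylor's theorem gives, for every $x\in\cR_K$,
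\[
(D\ha)_l^x=\mu_l(Kh)^2\big(\partial_1^2\alpha_l(\xi,t)+\partial_2^2\alpha_l(\xi',t)\big)
\]
with $\xi,\xi'\in Q$ within $h$ of $p(x)$. Now $Kh\to1$, and $\cL(\ha^x,x)-\cL(\ha^x,p(x))\to0$ uniformly in $x$ and $t$. Comparison with~\eqref{eq:pde} at $p(x)$ yields~\eqref{eq:residual} for $\ha$.

Apply the preceding argument to $\ha$, with $\varepsilon/2$ in place of $\varepsilon$ and with $n_0$ so large that also $\eta_K+1/N\leq\delta$ for $K,N\geq n_0$. The requirement on the initial values is then met. Since $\eta_K\leq\delta\leq\varepsilon/2$, statements (i) and (ii) follow for $\ba$, with $4C_0$ in place of $C_0$, and so does~\eqref{eq:limit}.
\end{proof}

\end{document}
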